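# When is a null connectome Erdős–Rényi? Sharp thresholds for edge-wise Wilcoxon tests on white-noise scans

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Subnetwork methods test every connectome edge for a group difference and compare the significant edges with an Erdős–Rényi graph. The edges are sample correlations, however, and are dependent even when the scans contain only noise. We determine how many regions can be analyzed before this dependence becomes detectable. Suppose that $S$ participants, in two groups of comparable size, each contribute $T$ time points of independent Gaussian noise, with $S\to\infty$ and $S=o(T^2)$. For Wilcoxon tests with unequal limiting group proportions, the critical number of regions has order $(ST)^{1/3}$ for one-sided tests and $(ST)^{2/3}$ for two-sided tests. Exactly equal groups raise these orders to $(ST)^{1/2}$ and $\min\{ST,(S^2T)^{2/3}\}$. Below the threshold, the entire matrix of $p$-values is close in total variation to a matrix with independent entries. Above it, one thresholded graph reveals the dependence.

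*Keywords*: Balanced design; Brain connectome; Random geometric graph; Rank test; Total variation.

## 1. INTRODUCTION

Network-level analysis of a connectome usually begins with one $p$-value for each pair of regions. The network-based statistic searches the significant pairs for connected components (Zalesky *and others*, 2010), and the SICERS procedure searches for dense blocks (Chen *and others*, 2024). SICERS scores a block with a tail bound derived for an Erdős–Rényi graph. Its schizophrenia application uses edge-wise Wilcoxon tests on two groups of equal size.

We ask when this pipeline actually produces an Erdős–Rényi graph. Even for independent regions the answer is unclear. With $n$ regions, the thresholded correlations of one scan can be distinguished from independent edges once $n\gg T^{1/3}$ (Bubeck *and others*, 2016), and the correlation matrix is singular once $n\ge T$.

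The closest work concerns geometry in random graphs. Bangachev and Bresler (2023) found that, up to logarithms, dimension $n^{3/2}$ hides the geometry of even connection functions on a hypercube. They also showed that dimension $n^2$ suffices for a difference of two Wishart matrices. These results and that of Bubeck *and others* anticipate three of our four exponents, in different models. On a single sphere, sharp thresholds are known for smooth kernels (Mao *and others*, 2026), polynomials of bounded degree (Luo, 2026), and fixed kernels with cusps (Huang and Li, 2026). The last two papers show that four-cycles can determine the threshold when triangles cancel. Mao and Wee (2026) computed the critical total variation distance for the hard threshold kernel. A rank statistic falls outside these results: it is discontinuous, it takes a growing number of values, and it is defined on a product of a growing number of spheres.

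We contribute three results under the white-noise null. First, we find the threshold for the full Wilcoxon inference matrix. It depends on group balance and on sidedness, and in one case it is not a function of the total number of time points $ST$. Second, we bound the relative entropy for a class of finite-valued edge statistics. Lastly, we compute the limiting distance for the thresholded graph when triangles determine the threshold.

## 2. METHODS

### 2.1. *Background: connectome data and the null model*

Participants belong to groups $I_1,I_2$ of sizes $S_1,S_2$. Each supplies an $n\times T$ matrix, and all entries are independent standard Gaussians. Put $m=T-1$ and $d=Sm$.

After centering and scaling, the series of region $i$ in participant $s$ is a uniform point $u_i^s$ of the sphere $\mathbb S^{m-1}$. The points $u_i=(u_i^1,\dots,u_i^S)$ are therefore independent and uniform on $\Omega=(\mathbb S^{m-1})^S$. The Pearson correlations on edge $ij$ form the vector $r(u_i,u_j)$, where $r(u,v)=(\langle u^s,v^s\rangle)_{s\le S}$.

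An *edge statistic* is a finite-valued function $W(r)$ that is unchanged by permutations within groups. Let $\pi$ be its law. Let $\mathcal P_n$ be the law of $\mathbf W=\{W(r(u_i,u_j))\}_{i<j}$, and let $\mathcal Q_n$ be the law of independent entries with distribution $\pi$. When $W$ indicates rejection, $\mathcal Q_n$ is an Erdős–Rényi law. We write TV for total variation distance and KL for relative entropy.

For the Wilcoxon test, set
$$U=\sum_{s\in I_1,t\in I_2}I(r_s>r_t),\qquad Z=\frac{U-S_1S_2/2}{\sigma},\qquad \sigma^2=\frac{S_1S_2S}{12}.$$
The *inference matrix* of $p$-values is equivalent to $W=Z$ for a one-sided test and to $W=|Z|$ for a two-sided test. The *null graph* uses $W=I(Z>z)$ or $W=I(|Z|>z)$, with $z>0$ fixed.

### 2.2. *Thresholds for the Wilcoxon inference matrix*

**THEOREM 2.1** Let $S\to\infty$ with $S=o(T^2)$. Define $n_*$ by

| Design | One-sided | Two-sided |
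|---|---|---|
| Unbalanced: $S_1/S\to\theta\in(0,1)$, $\theta\ne1/2$ | $(ST)^{1/3}$ | $(ST)^{2/3}$ |
| Balanced: $S_1=S_2$ | $(ST)^{1/2}$ | $\min\{ST,(S^2T)^{2/3}\}$ |

For both the inference matrix and the null graph,

- if $n/n_*\to0$, then $\mathrm{TV}(\mathcal P_n,\mathcal Q_n)\to0$;
- if $n/n_*\to\infty$, then $\mathrm{TV}(\mathcal P_n,\mathcal Q_n)\to1$.

Intuitively, every participant contributes a small excess of triangles, and the two groups enter the test with opposite signs. Balance cancels the leading contribution, while a two-sided test reduces it to the order of its square. When both apply, a residual of order $1/(S^2T)$ survives because ranks are independent of the pooled sample. This residual sets the threshold when $S\ll T$. Four-cycles set it when $S\gg T$.

### 2.3. *A bound for general edge statistics*

Let $f$ be the vector formed by an orthonormal basis of the centered functions of $W$. We regard it as a function of either $W$ or $r$. Define
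$$K(u,v)=f(r(u,v)),\qquad \tau=\mathbb E\{K(u_1,u_2)\otimes K(u_2,u_3)\otimes K(u_3,u_1)\}.$$
For a graph, $f$ is the standardized edge indicator and $\tau$ is the signed triangle density. We impose two conditions.

- (A1) Every value of $W$ has probability at least $m^{-12}$.
- (A2) If $W'$ is computed after redrawing each $r_s$ independently with probability $\epsilon\in(0,1/2]$, then $\sum_x\mathbb P(W'=x\mid W=x)\le C_0\epsilon^{-4}$.

Both hold for large $m$ when $W$ indicates rejection by a test with level bounded away from 0 and 1.

**THEOREM 2.2** Assume (A1), (A2), $S_1,S_2\ge c_0S$ and $S\le m^2$. Take

1. $N=\sqrt{Sm}$ in general;
2. $N=m\sqrt S$ if $W(-r)=W(r)$;
3. $N=Sm$ if, in addition, $S_1=S_2$, $W$ is unchanged when the groups are exchanged, and $W$ is independent of the unordered sample $\{r_1,\dots,r_S\}$.

There are $c,C>0$, depending only on $c_0,C_0$, such that for $S\ge C$ and $n\le cN$,
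$$\mathrm{KL}(\mathcal P_n\|\mathcal Q_n)\le C\{n^3|\tau|^2+(n/N)^3\}.$$

The usual bound, obtained by revealing the latent points (Liu and Rácz, 2023), cannot see cancellation in $\tau$. We start instead from the posterior expansion of Mao *and others* (2026), and we use their device of comparing two posterior draws with two prior draws. In our model it suffices to keep a single latent point hidden.

### 2.4. *The critical window*

Let $\varphi,\Phi$ be the standard normal density and distribution function, and let $p$ be the limiting level of the test. Put
$$\beta_1=\frac{\varrho\,\varphi(z)}{\sqrt{p(1-p)}},\qquad \beta_2=\frac{2\varrho^2z\varphi(z)}{\sqrt{p(1-p)}},\qquad \gamma=\frac{1-2\theta}{\sqrt{\theta(1-\theta)}}.$$
Here $\varrho=\sqrt{12}\int\varphi^2\approx0.977$, and $\gamma$ is the skewness of the group indicator.

**THEOREM 2.3** In the setting of Theorem 2.1, the null graph satisfies
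$$\tau\sim\begin{cases}\beta_1^3\gamma/\sqrt{ST}&\text{one-sided, unbalanced},\\ \beta_2^3\gamma^2/(2ST)&\text{two-sided, unbalanced},\\ \beta_2^3/(S^2T)&\text{two-sided, balanced}.\end{cases}\tag{2.1}$$
In these three cases, assuming also $S=o(T)$ in the last, $\binom n3\tau^2\to\delta^2$ with $\delta\in(0,\infty)$ implies
$$\mathrm{TV}(\mathcal P_n,\mathcal Q_n)\to2\Phi(\delta/2)-1.$$

All proofs are in the supplementary material below.

## 3. APPLICATIONS TO STUDY DESIGN

Take $S=140$, as in the primary sample of Chen *and others* (2024), a hypothetical scan length $T=400$, and level 0.05. We use (2.1) to solve $\binom n3\tau^2=1$, which corresponds to a limiting distance of 0.38.

With groups of 35 and 105, the solution is about 300 regions for one-sided tests and 3500 for two-sided tests. With groups of 70 and two-sided tests, it is about 70 000. These are leading-order calculations, not simulations. The last is only indicative, because it is comparable to $ST$.

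The scale $ST$ is also a ceiling. Consider any rejection rule, symmetric within groups, whose level stays away from 0 and 1. Suppose that its indicator has nonvanishing correlation with a polynomial of degree at most two in $r$. Section S5 shows that its graph is distinguishable from Erdős–Rényi when $n\gg ST$. The balanced two-sided Wilcoxon test attains this ceiling when $T\lesssim S\ll T^2$.

## 4. DISCUSSION

Balanced two-sided testing can give essentially independent $p$-values even when every participant's correlation matrix is singular. Below $n_*$, any procedure that reads only the inference matrix, including subnetwork extraction, can be calibrated with independent entries under our null.

That null is idealized. We do not treat correlated regions, temporal autocorrelation, or continuous covariates. We also leave open nearly balanced designs and the critical window when four-cycles matter. Finally, detectable dependence does not invalidate permutation calibration, which requires only exchangeable participants.

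## SUPPLEMENTARY MATERIAL

Throughout, $S$ is large and hence so is $m$, and $N\le d\le m^3$. Constants $c,C$ may change between lines. Unspecified points of $\Omega$ are independent and uniform. The norm $\|\cdot\|_q$ is the $L^q$ norm of the Euclidean length.

### S1. *Harmonic expansion*

Let $P_\ell$ be the Gegenbauer polynomial of $\mathbb S^{m-1}$ with $P_\ell(1)=1$. A *type* $V$ is an orbit of multi-indices $\alpha\in\mathbb N_0^S$ under permutations within groups. It has degree $|V|=\sum_s\alpha_s$ and $j(V)$ nonzero entries. Let $\psi_V(r)$ be the average of $\prod_sP_{\alpha_s}(r_s)$ over the orbit, and put
$$D_V=\|\psi_V\|_2^{-2},\qquad \bar\psi_V=D_V^{1/2}\psi_V.$$

We identify a function of $r(u,v)$ with the integral operator it defines. By the addition theorem (Müller, 1966), the operators $\Pi_V=D_V\psi_V$ are orthogonal projections of rank $D_V$ that sum to the identity. A kernel $F(r)$ that is symmetric within groups equals $\sum_V\mathbb E(F\psi_V)\Pi_V$.

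We use two classical facts.

*Hypercontractivity* (Beckner, 1992, and tensorization). A function $H$ of total harmonic degree at most $\ell$ on a product of spheres satisfies $\|H\|_q\le q^{\ell/2}\|H\|_2$ for $q\ge2$. Minkowski's inequality extends this to vector-valued functions.

*Laplace's formula* (Müller, 1966). If $\xi$ is a coordinate of a uniform point of $\mathbb S^{m-2}$, then $P_\ell(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^\ell$. Hence
$$|P_\ell(t)|\le\mathbb E\{t^2+(1-t^2)\xi^2\}^{\ell/2}\le1.\tag{S.1}$$

Outside an event of probability $2Se^{-c\sqrt m}$, all $|r_s|\le m^{-1/4}$. In that case (S.1) gives $|P_k(r_s)|\le m^{-\min(k,m^{1/4})/5}$. Therefore
$$\mathbb E\prod_i|\psi_{V_i}|\le2m^{-\ell/5}\qquad\text{if }\sum_i|V_i|\ge\ell\text{ and }\ell\le m^{1/4}.\tag{S.2}$$
Call $V$ *low* if $|V|\le500$, and *high* otherwise. High types have $\|\psi_V\|_4\le2m^{-100}$. There are boundedly many low types. They satisfy $D_V\asymp S^{j(V)}m^{|V|}$, and every fixed moment of $\bar\psi_V$ is bounded.

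Put $\lambda_V=\mathbb E(f\psi_V)$ and
$$\omega_V=D_V|\lambda_V|^2=\operatorname{Var}\mathbb E(\bar\psi_V\mid W)\le1.$$
Then $\tau=\sum_VD_V\lambda_V^{\otimes3}$, and the term of type $V$ has norm $\omega_V^{3/2}D_V^{-1/2}$.

The identity $1+f(x)\cdot f(x')=I(x=x')/\pi(x)$ and (A1) give $|f|\le m^6$ and $\sum_V\omega_V\le m^{12}$. The same identity gives
$$\sum_x\mathbb P(W'=x\mid W=x)=1+\sum_V\omega_V(1-\epsilon)^{j(V)}.\tag{S.3}$$
Taking $\epsilon=1/(2j)$ in (A2) yields $\sum_{j(V)\le j}\omega_V\le Cj^4$. Merging values of $W$ cannot increase any $\omega_V$, so it preserves (A2).

In cases 2 and 3 of Theorem 2.2, $\omega_V=0$ for odd $|V|$. If $W$ is independent of the unordered sample, then
$$\mathbb E(fH)=0\quad\text{for every }H(r)\text{ symmetric in all }S\text{ coordinates}.\tag{S.4}$$
When also $S_1=S_2$, the choice $H=\sum_sP_\ell(r_s)$ shows that the two types with $j=1$ and degree $\ell$ have opposite $\lambda_V$. In case 3 these coefficients are also equal, so they vanish.

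Still in case 3, fix $\ell,\ell'\ge1$. The coefficient of the normalized function $P_\ell(r_s)P_{\ell'}(r_t)$ in $f$ has one value $\mathbf a$ within groups and one value $\mathbf a'$ across groups. Summing over $s\ne t$ in (S.4) and using $\omega_V\le1$, we obtain
$$\mathbf a'=-(1-2/S)\mathbf a,\qquad|\mathbf a|\le C/S.\tag{S.5}$$

### S2. *Moment bounds*

**LEMMA S.1** For $2\le q\le cd$, every type with $\omega_V>0$ has $\|\psi_V\|_q\le Cj(V)^{-6}q/N$. Consequently $\sum_V\omega_V\|\psi_V\|_q\le Cq/N$.

*Proof.* For $\ell\ge1$, the variable $P_\ell(r_s)$ is centered and bounded by $|r_s|+C/\sqrt m$. It is thus sub-Gaussian, and a mean of $M$ copies has $L^q$ norm at most $C\sqrt{q/(Mm)}$.

Suppose first that $j=1$. The preceding bound covers case 1, and no such type occurs in case 3. In case 2, hypercontractivity covers degree two. For $\ell\ge4$, (S.1) gives $|P_\ell(t)|\le2t^4+Cm^{-2}$, so
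$$\mathbb Ee^{\pm cmP_\ell}\le1+Cm^2\,\mathbb E(P_\ell^2e^{cm|P_\ell|})\le1+Cm^{-2}.$$
Since $S\le m^2$, it follows that $\mathbb Ee^{\pm cd\psi_V}\le C$, and hence $\|\psi_V\|_q\le Cq/d$.

Now let $j\ge2$, and put $M=\max\{1,\lfloor\min(S_1,S_2)/(2j)\rfloor\}\ge cS/j$. Reserve disjoint blocks of $M$ participants, in the appropriate groups, for two nonzero entries of $\alpha$. Place the other entries outside these blocks. This writes $\psi_V$ as an average, over choices of blocks, of products of three independent factors. The two block means contribute at most $Cjq/d$ to the $L^q$ norm.

For the third factor, one group contains $j'\ge(j-2)/2$ of the remaining entries. Let $\eta$ be the mean of $1-r_s^2$ over its $S'\ge cS$ unreserved participants. By (S.1), $|P_\ell(t)|\le1-(1-t^2)/4$ for $\ell\ge1$. Maclaurin's inequality therefore bounds the factor by $(1-\eta/4)^{j'}\le C(j\eta)^{-7}$. The arithmetic–geometric mean inequality gives
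$$\mathbb E\eta^{-mS'/4}\le\{\mathbb E(1-r_1^2)^{-m/4}\}^{S'}\le C^{S'}.$$
Thus $\|\eta^{-7}\|_q\le C$ for $q\le cd$, which proves the first claim. The second follows because $\sum_jj^4j^{-6}<\infty$. ∎

Define
$$g_k(v_1,\dots,v_k)=\mathbb E_u\bigotimes_{i\le k}K(v_i,u),\qquad g=\operatorname{tr}g_2=\sum_V\omega_V\psi_V,$$
$$\Xi(v,v',y,y')=\mathbb E_u\big[\{K(v,u)\cdot K(v',u)\}\{K(y,u)\cdot K(y',u)\}\big].$$
Both $|g|$ and $|g_2|$ are at most $\sum_V\omega_V|\psi_V|$. Fubini's theorem and Lemma S.1 give, for $k\le cd$,
$$\mathbb E|g_k|^2=\mathbb Eg^k\le k!\,(C/N)^k,\qquad\mathbb E\Xi^2=\mathbb E|g_2|^4\le CN^{-4}.\tag{S.6}$$

Let $\|\cdot\|_{q,*}$ refer to the probability density $1+K(v,y)\cdot K(v',y')/2$. Under it, each of $(v,v')$ and $(y,y')$ is still a pair of independent uniform points.

**LEMMA S.2** For $k\le1+\log N$ and even $q\le4\log N$,
$$\|g_k\|_4^2\le k!\,(C/N)^k,\qquad\|\Xi\|_{q,*}\le q^CN^{-2}.$$

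*Proof.* Superscripts denote projections by total degree. Suppose that $|H|\le m^A$ and $\|H^{\ge\ell}\|_2\le m^{A-\ell/10}$ for $\ell\le\ell_1=\lfloor m^{1/4}\rfloor$, where the integers $A,q$ lie in $[2,\log^2m]$. We claim that $\|H^{>40A}\|_q\le2m^{-A}$.

Hypercontractivity gives $\|H^{=\ell}\|_{2q}\le m^{A-\ell/20}$ for $\ell<\ell_1$. These bounds sum to at most $m^{-A}$ over $\ell>40A$. They also show that $\|H^{\ge\ell_1}\|_{2q}\le3m^A$. Interpolating with the $L^2$ bound gives $\|H^{\ge\ell_1}\|_q\le3m^{A-\ell_1/(10q)}\le m^{-A}$, proving the claim.

The component of $g_k$ of types $V_1,\dots,V_k$ has squared norm $\mathbb E\prod_i\omega_{V_i}\psi_{V_i}$. By (S.2), the claim applies to $g_k$ with $A=7k$. Hypercontractivity for the remaining degrees and (S.6) prove the first bound.

The function $\Xi$ is a contraction of $g_4$, and this contraction increases norms by at most $m^{12}$. The claim therefore applies to $\Xi$ with $A=37$. The part above degree $40A$ is negligible in $\|\cdot\|_{q,*}$, because the density is at most $m^{12}$. The $q$th power of the other part, $\Xi_0$, has degree at most $Cq$. The projection of the density onto these degrees has $L^2$ norm at most $1+\sum_{|V|\le Cq}\omega_V\le C^q$, since at most $4^\ell$ types have degree at most $\ell$. Hence $\|\Xi_0\|_{q,*}\le C\|\Xi_0\|_{2q}\le q^CN^{-2}$. ∎

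### S3. *Proof of Theorem 2.2*

Let $\mu$ be the posterior law of a point $v$, given $k\le cN$ other points $u_i$ and the values $x_i=W(r(v,u_i))$. Write $\mathbb E_\circ$ for expectation when $v,v'$ are independent draws from this random law.

**LEMMA S.3** $\mathbb E_\circ|H(v,v')|\le C\|H\|_4$.

*Proof.* Let $\mathbb E_0$ draw the $x_i$ independently from $\pi$. The likelihood ratio of the data is $\Lambda=\mathbb E_v\prod_i\{1+f(x_i)\cdot K(v,u_i)\}$. By Cauchy–Schwarz,
$$\mathbb E_\circ|H|=\mathbb E_0\{\Lambda\mu^{\otimes2}(|H|)\}\le[\mathbb E_0\{\Lambda^2\mu^{\otimes2}(H^2)\}]^{1/2}=[\mathbb E\{(1+g)^kH^2\}]^{1/2}.$$
The binomial theorem and (S.6) give $\mathbb E(1+g)^{2k}\le2$. Apply Cauchy–Schwarz again. ∎

Put $\Delta_k=\mathbb E|\mathbb E\{g_k(u_1,\dots,u_k)\mid\mathbf W\}|^2$.

**LEMMA S.4** For $n\le cN$ and $1\le b\le\log N$,
$$\Delta_{b+1}\le C^b(b+1)!\,N^{1-b}(|\tau|^2+N^{-3}).$$
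Moreover, $\Delta_2\le(1-\epsilon)^{-1}|\tau|^2+C_\epsilon N^{-3}$ for every $\epsilon\in(0,1)$.

*Proof. Step 1: conditioning.* Put $v=u_{b+1}$ and $h(v)=g_{b+1}(u_1,\dots,u_b,v)$. Condition on all points except $v$ and on the row of $\mathbf W$ belonging to $v$. This can only increase $\Delta_{b+1}$.

Let $\mu$ be the posterior of $v$ based on the indices $i>b+1$, which is independent of $u_1,\dots,u_b$. Set $L_x(v)=\prod_{i\le b}\{1+f(x_i)\cdot K(v,u_i)\}$. The first $b$ entries $x$ of the row have conditional density $\mu(L_x)$ relative to $\pi^{\otimes b}$, and the posterior mean of $h$ is $\mu(hL_x)/\mu(L_x)$. With $\mathcal B=\{\mu(L_x)<1-\epsilon\}$, we get
$$\Delta_{b+1}\le(1-\epsilon)^{-1}\mathbb E_0|\mu(hL_x)|^2+\|g_{b+1}\|_4^2\,\mathbb P_0(\mathcal B)^{1/2}.\tag{S.7}$$
Here the subscript 0 means that these $b$ entries are drawn independently from $\pi$.

*Step 2: the event $\mathcal B$.* Expand the product in $\mu(L_x)-1$. By Lemmas S.1 and S.3, the terms involving two or more indices have total mean square $\sum_{i\ge2}\binom bi\mathbb E_\circ g^i\le C^bN^{-2}$.

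The term involving only index $i$ is
$$\sum_{V:\,\omega_V>0}\mathbb E(\bar\psi_V\mid W=x_i)\;\mu\{\bar\psi_V(r(\cdot,u_i))\}.$$
Given $\mu$, the second factor has degree $|V|$ in $u_i$ and mean square $\mu^{\otimes2}(\psi_V)$. Each low summand thus has fourth moment at most $C\mathbb E_\circ\psi_V^2\le CN^{-2}$. The high summands have total mean square at most $Cm^{-88}$. Markov's inequality gives $\mathbb P_0(\mathcal B)\le C_\epsilon C^bN^{-2}$. By Lemma S.2, the last term of (S.7) is at most $C_\epsilon C^b(b+1)!N^{-b-2}$.

*Step 3: expansion.* Integrating out $x$ and $u_1,\dots,u_b$ gives
$$\mathbb E_0|\mu(hL_x)|^2=\sum_{i=0}^b\binom bi\mathbb E_\circ G_i,\qquad G_i(v,v')=\mathbb E_{y,y'}\big[K(v,y)\cdot K(v',y')\,g(y,y')^{b-i}\,\Xi^i\big].$$
We have $G_0=\sum_V\omega_V\mathbb E(g^b\psi_V)\psi_V$, so $\|G_0\|_4\le CN^{-2}\|g^b\|_2$.

For $i\ge2$, use $|K\cdot K'|\le2+K\cdot K'$ and the inequalities of Jensen and Hölder:
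$$\|G_i\|_4\le2\|g\|_{4b}^{b-i}\|\Xi\|_{4b,*}^i\le2(Cb/N)^{b-i}\{(4b)^CN^{-2}\}^i.$$
Since $(4b)^C\le N$, Lemma S.3 gives $|\mathbb E_\circ G_i|\le C^bb!N^{-b-2}$ for every $i\ne1$.

*Step 4: the term $i=1$.* Put $F=g^{b-1}$, a pointwise power. Let $K_l$ be the operator given by the $l$th coordinate of $K$, and let $M_l$ be multiplication by that coordinate of $K(u,\cdot)$. Define
$$\mathcal T_{VV'}=\mathbb E_u\sum_{k,l,l'}\|\Pi_VM_lK_kM_{l'}\Pi_{V'}\|_{\mathrm{HS}}^2 .$$
This array is symmetric, its sum is at most $m^{36}$, and $\mathcal T_{00}=|\tau|^2$. Expanding $G_1$ and $F$ in types gives
$$\mathbb E_\circ G_1=\sum_{V,V'}\mathbb E_\circ(\psi_V)\,\mathbb E(F\psi_{V'})\,\mathcal T_{VV'}.$$
In cases 2 and 3 only even degrees contribute, because $F$ is even and $\mu$ is invariant under $v\mapsto-v$. Terms with a high type total at most $Cm^{-64}\|F\|_2$. We shall show, for the contributing low pairs other than $(0,0)$, that
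$$(D_VD_{V'})^{-1/2}\mathcal T_{VV'}\le CN^{-3}.\tag{S.8}$$
Then $\mathbb E_\circ G_1\le\|F\|_2(|\tau|^2+CN^{-3})$. Both assertions follow, because $\|F\|_2\le C^bb!N^{1-b}$ and $F=1$ when $b=1$.

Let $\Pi$ project onto the low types, and split $K_k=\Pi K_k+(I-\Pi)K_k$. The second part has operator norm at most $2m^{-100}$. The product in $\mathcal T_{VV'}$ has rank at most $\min(D_V,D_{V'})$, so this part contributes at most $m^{-100}$ to (S.8).

For the first part, only the components of $K(u,\cdot)$ of degree at most 1000 matter in $\Pi_VM_l\Pi$. Their vector has bounded $L^4$ norm. Hölder's inequality and hypercontractivity then give $\sum_l\|\Pi_VM_l\Pi H\|_2^2\le C\|H\|_2^2$ for every $H$. Also,
$$\mathbb E_u\sum_{k,l'}\|K_kM_{l'}\Pi_{V'}\|_{\mathrm{HS}}^2=D_{V'}\mathbb E(g^2\psi_{V'}).$$
The left side of (S.8) is therefore at most
$$CD_V^{-1/2}\,\mathbb E(g^2\bar\psi_{V'})+m^{-100}.\tag{S.9}$$
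Since $\|g^2\|_2\le CN^{-2}$, this and symmetry prove (S.8) whenever either type has rank at least $cN^2$. The only contributing nonzero types of smaller order occur in case 3. They have $j=1$ and degree two, and we call them *exceptional*.

*Step 5: exceptional types.* Put $e_2=\sum_{s<t}r_sr_t$, and take $\mathbf a$ from (S.5) with $\ell=\ell'=1$. Write $g_2=\mathbf a^{\otimes2}e_2+R$. Both $|R|$ and $|\operatorname{tr}R|$ are bounded by
$$CS^{-3}\Big|\sum_{s\in I_1,t\in I_2}r_sr_t\Big|+\sum_{|V|\ge4,\ j(V)\ge2}\omega_V|\psi_V|.$$
This has $L^4$ norm at most $C(S^{-2}m^{-1}+S^{-1}m^{-2})\le C/(N\sqrt S)$.

Let $V$ be exceptional, so that $\|\psi_V\|_2\asymp1/(m\sqrt S)$. Independence of the coordinates gives
$$\mathbb E(e_2^2\psi_V)=(S-1)m^{-1}\mathbb E\{r_1^2P_2(r_1)\}\le CSm^{-3}.$$
Using $g^2-|\mathbf a|^4e_2^2=(g+|\mathbf a|^2e_2)\operatorname{tr}R$, we obtain
$$\mathbb E(g^2\psi_V)\le\frac C{S^3m^3}+\frac CN\cdot\frac1{N\sqrt S}\cdot\frac1{m\sqrt S}\le CN^{-3}.$$
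By (S.9), this proves (S.8) for two exceptional types.

Finally, $\mathcal T_{V0}=|\mathbb E(\bar\psi_V\,f\otimes g_2)|^2$. The vectors $\mathbb E(\bar\psi_Ve_2f)$ of the two exceptional types are equal by exchange of groups, and they sum to zero by (S.4). We may therefore replace $g_2$ by $R$. Bessel's inequality gives $\mathcal T_{V0}\le\|\bar\psi_VR\|_2^2\le C/(N^2S)$, which completes (S.8). ∎

Let $\mathbf W_k$ be the submatrix on the first $k$ regions. Given $\mathbf W_k$, the next row has density
$$1+\sum_{A\subset\{1,\dots,k\},\,|A|\ge2}\mathbb E\{g_{|A|}(u_A)\mid\mathbf W_k\}\cdot\bigotimes_{i\in A}f(x_i)\tag{S.10}$$
relative to $\pi^{\otimes k}$, since $g_1=0$. The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\mathcal P_n\|\mathcal Q_n)\le\sum_{k\ge2}\binom n{k+1}\Delta_k$. By Lemma S.4 and (S.6), this is at most
$$Cn^3(|\tau|^2+N^{-3})\sum_{k\ge2}(Cn/N)^{k-2}+n\sum_{k>\log N}(Cn/N)^k.\tag{S.11}$$
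When $Cn/N\le1/e$, the last term is $O((n/N)^3)$. This proves Theorem 2.2. ∎

### S4. *The Wilcoxon statistic*

Let $F_m$ be the distribution function of $r_1$, and put $J=\sqrt{12}(F_m-1/2)$. The Hájek projection of $Z$ is $\hat Z=\sum_sc_sJ(r_s)$, where $c_s=\sqrt{S_2/(SS_1)}$ on $I_1$ and $c_s=-\sqrt{S_1/(SS_2)}$ on $I_2$. Since $\operatorname{Var}Z=1+1/S$, we have $\mathbb E(Z-\hat Z)^2=1/S$.

**LEMMA S.5** Every function of $U$ satisfies (A2), with a common constant. Its weights satisfy $\omega_V=o(S^{-1/3})$ when $j(V)=1$ and $|V|=2$.

*Proof.* It suffices to treat $U$ itself. Let $r^*$ be an independent copy of $r$, and measure spacings after applying $F_m$.

*Spacings.* Fix a small $\eta>0$. Represent the spacings of the pooled sample $(r,r^*)$ by normalized exponential variables. With probability $1-Ce^{-cS}$, all but $\eta S$ of them exceed $c/S$. This event is independent of $U$, and on it the same property holds for every subsample.

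Consider a subsample of size at least $c_0S$, with spacings $(p_a)$. The number of its points below a fresh observation has law $(p_a)$, and
$$1-|\hat p(t)|^2=\sum_{a,b}p_ap_b\{1-\cos t(a-b)\}.$$
For $|t|\le\pi$, a fixed fraction of the pairs has $1-\cos t(a-b)\ge c\min(1,S^2t^2)$. For small enough $\eta$, the event above therefore implies
$$|\hat p(t)|\le\exp\{-c\min(1,S^2t^2)\},\qquad|t|\le\pi.\tag{S.12}$$

*Condition (A2).* There are at most $S^2$ values, so we may assume $\epsilon\ge S^{-1/2}$. Let $Z'$ be the statistic after replacing each $r_s$ by $r_s^*$ with probability $\epsilon$. The Efron–Stein inequality gives $\operatorname{Var}(Z'\mid r)\le C$, and
$$\mathbb E(Z'\mid r)=(1-\epsilon)Z-\epsilon(1-\epsilon)(Z-\hat Z).$$
In terms of the ranks $R_s$, we have $Z-\hat Z=\sqrt{12}\sum_sc_s\{R_s/S-F_m(r_s)\}$. Given the ranks, each brace has $L^2$ norm $O(S^{-1/2})$, and $\sum_s|c_s|\le\sqrt S$. Hence
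$$\mathbb E[\{Z'-(1-\epsilon)Z\}^2\mid Z]\le C.$$

Condition on $r$, the replaced set, and the new values in $I_2$. The replaced participants of $I_1$ contribute independent counts. Splitting them into two halves gives $Z'=Y+B+B'$. Here $Y$ is the conditional mean, and $B,B'$ are conditionally independent and centered, with bounded variances.

Given $Z$, except with probability $Ce^{-c\sqrt S}$, each half has at least $c\epsilon S$ terms and (S.12) holds. Fourier inversion then bounds every atom of $B$ and $B'$ by $C\epsilon^{-1/2}S^{-3/2}$.

If $Z'=Z=x$, one of $|Y-(1-\epsilon)x|$, $|B|$ and $|B'|$ is at least $\epsilon|x|/3$. Apply Chebyshev's inequality to that variable, and the atom bound to a half that it does not involve. This gives
$$\mathbb P(Z'=x\mid Z=x)\le C\epsilon^{-1/2}S^{-3/2}\min\{1,(\epsilon x)^{-2}\}+Ce^{-c\sqrt S}.$$
The values $x$ have spacing $1/\sigma\asymp S^{-3/2}$, so the sum over $x$ is at most $C\epsilon^{-3/2}$.

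*The weight $\omega_V$.* Put $Y=\bar\psi_V$. Since $P_2$ is even and centered and $J$ is odd, Taylor expansion in each summand gives $|\mathbb EYe^{\mathrm it\hat Z}|\le Ct^2S^{-1/2}$. Thus
$$|\mathbb EYe^{\mathrm itZ}|\le C(|t|+t^2)S^{-1/2}.$$
Conditioning on the group on which $Y$ depends and using (S.12), we also have $|\mathbb EYe^{\mathrm itZ}|\le Ce^{-c\min(t^2,S)}$ for $|t|\le\pi\sigma$.

Fourier inversion, split at $|t|=\log S$, yields $|\mathbb E\{YI(Z=x)\}|\le CS^{-2}\log^3S$. Sum this over $|x|\le\log S$ and use the bounded differences inequality for the remaining values. We get $\|\mathbb E(Y\mid Z)\|_1\le CS^{-1/2}\log^4S$. Since $\|Y\|_{10}\le C$, interpolation gives $\omega_V\le CS^{-4/9}\log^4S$. ∎

For a graph, put $\kappa=\mathbb Eg^2=\sum_V\omega_V^2/D_V$. This is the signed four-cycle density.

**LEMMA S.6** In the setting of Theorem 2.1, every function of $Z$ (one-sided) or of $|Z|$ (two-sided) has $|\tau|\le Cn_*^{-3/2}$. The null graph satisfies (2.1). It also has $\kappa\ge c/d$ when one-sided and $\kappa\ge c/d^2$ when two-sided.

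*Proof.* High types contribute $O(m^{-88})$ to $\tau$. A low type contributes $O(\omega_V^{3/2}S^{-j(V)/2}m^{-|V|/2})$.

Apply the central limit theorem jointly to $\hat Z$ and the two sums $\sqrt{m/S_i}\sum_{s\in I_i}r_s$. Their moments are bounded, and $\sqrt m\,\mathbb E\{r_1J(r_1)\}\to\varrho$. For the one-sided and two-sided null graphs respectively, Gaussian regression gives
$$\sqrt m\,\mathbb E(fr_s)=\beta_1c_s+o(S^{-1/2}),\qquad m\,\mathbb E(fr_sr_t)=\beta_2c_sc_t+o(S^{-1})\quad(s\ne t).\tag{S.13}$$
A type of degree one, respectively two, thus has $\omega_V\ge c$. This proves the bounds on $\kappa$. Note also that $\sqrt S\sum_sc_s^3\to\gamma$.

*One-sided, unbalanced.* Degree one contributes $m^{-1/2}\sum_s\{\sqrt m\,\mathbb E(fr_s)\}^{\otimes3}=O(d^{-1/2})$. All other types contribute $o(d^{-1/2})$. Now (S.13) gives (2.1).

*One-sided, balanced.* The types with $j=1$ cancel in pairs by (S.4). The others contribute $O(1/d)$.

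*Two-sided, unbalanced.* The types with $j=|V|=2$ contribute $m^{-1}\sum_{s<t}\{m\,\mathbb E(fr_sr_t)\}^{\otimes3}=O(1/d)$. The other even types contribute $o(1/d)$, by Lemma S.5 and $S=o(m^2)$. Again (S.13) gives (2.1).

*Two-sided, balanced.* We are in case 3, so types with $j=1$ vanish. By (S.5), those with $j=|V|=2$ contribute exactly
$$\frac1m\left\{\frac S2\Big(\frac S2-1\Big)-\frac{S^2}4\Big(1-\frac2S\Big)^3\right\}\mathbf a^{\otimes3}=\frac{(S-1)(S-2)}{Sm}\,\mathbf a^{\otimes3}=O\Big(\frac1{S^2m}\Big).$$
The same cancellation bounds the other low types with $j=2$ by $O(S^{-2}m^{-2})$. Those with $j\ge3$ have degree at least four and contribute $O(S^{-3/2}m^{-2})=o(S^{-2}m^{-1})$. For the graph, (S.13) gives $\mathbf a\sim\beta_2/S$, which proves (2.1). ∎

### S5. *Proofs of Theorems 2.1 and 2.3*

*Below the threshold.* Merge all values of $Z$, or of $|Z|$, that have probability below $m^{-12}$ into a most probable value. Under either law this changes the matrix with probability at most $n^2S^2m^{-12}=O(m^{-2})$.

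The merged statistic satisfies (A1), and it satisfies (A2) by Lemma S.5. Apply Theorem 2.2, using case 1 for one-sided tests, case 2 for unbalanced two-sided tests, and case 3 for balanced two-sided tests. In each case $n_*=O(N)$, so Lemma S.6 gives $\mathrm{KL}\le C(n/n_*)^3\to0$. Pinsker's inequality proves the claim for the matrix, and hence for the graph.

*Above the threshold.* It suffices to treat the graph. We use the standard signed counts (Bubeck *and others*, 2016; Luo, 2026). Sum the products of $X_{ij}=K(u_i,u_j)$ around all triangles, or around all four-cycles. Under $\mathcal Q_n$ these sums are centered, with variances $\binom n3$ and $3\binom n4$. Under $\mathcal P_n$ their means are $\binom n3\tau$ and $3\binom n4\kappa$.

Cycles sharing at most one vertex are uncorrelated by rotational invariance. Two cycles of the same length with different vertex sets have covariance at most $C\kappa$, because integrating out an unshared vertex of each produces a factor $g$. The variances under $\mathcal P_n$ are therefore $O(n^3+n^4\kappa)$ and $O(n^4+n^6\kappa)$.

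By Chebyshev's inequality, four-cycles separate the laws if $n^2\kappa\to\infty$. Triangles separate them if $n^2\kappa=O(1)$ and $n^3\tau^2\to\infty$. By Lemma S.6, when $n/n_*\to\infty$, every subsequence has a further subsequence of one of these kinds. This proves Theorem 2.1. ∎

The ceiling in Section 3 follows from the same argument. Such a rule has $\omega_V\ge c$ for some $|V|\le2$, so $\kappa\ge c/d^2$.

*The critical window.* Here $n=o(N)$. Since $\mathbb E\{g(u_1,u_2)X_{12}\}=\tau$, the second part of Lemma S.4 gives
$$\mathbb E\big[\mathbb E\{g(u_1,u_2)\mid\mathbf W_k\}-\tau X_{12}\big]^2\le\Delta_2-\tau^2=o(n^{-3}).$$
The terms of (S.11) with $k\ge3$ also sum to $o(1)$. Thus (S.10) equals $1+\xi_k+\zeta_k$, where $\xi_k=\tau\sum_{i<j\le k}X_{ij}f(x_i)f(x_j)$ and, for independent $x_i\sim\pi$,
$$\sum_k\mathbb E\xi_k^2\to\delta^2,\qquad\sum_k\mathbb E\zeta_k^2\to0,\qquad\sum_k\mathbb E\xi_k^4\le Cn^5\tau^4\to0.$$
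For every $\epsilon>0$, the function $\chi(t)=(1+t)\log(1+t)-t$ satisfies $\chi(\xi+\zeta)\le(1/2+\epsilon)\xi^2+C_\epsilon(\zeta^2+\xi^4)$. The chain rule therefore gives $\limsup\mathrm{KL}(\mathcal P_n\|\mathcal Q_n)\le\delta^2/2$.

Let $H$ be the signed triangle count divided by $\binom n3^{1/2}$ and multiplied by the sign of $\tau$. Under $\mathcal Q_n$ it converges in law to $N(0,1)$ (Janson, 1994). Under $\mathcal P_n$ its mean tends to $\delta$, and its variance is bounded because $n\kappa\le Cn/N^2$.

Clip $H$ at $\pm M$ to obtain $H_M$, and let $\tilde{\mathcal Q}_n$ have density proportional to $e^{\delta H_M}$ relative to $\mathcal Q_n$. Then
$$\mathrm{KL}(\mathcal P_n\|\tilde{\mathcal Q}_n)=\mathrm{KL}(\mathcal P_n\|\mathcal Q_n)-\delta\,\mathbb E_{\mathcal P_n}H_M+\log\mathbb E_{\mathcal Q_n}e^{\delta H_M}.$$
As $n\to\infty$ and then $M\to\infty$, the upper limit of the right side is at most $\delta^2/2-\delta^2+\delta^2/2=0$. In the same limit, $\mathrm{TV}(\tilde{\mathcal Q}_n,\mathcal Q_n)$ tends to the distance between $N(\delta,1)$ and $N(0,1)$, which is $2\Phi(\delta/2)-1$. Pinsker's inequality completes the proof of Theorem 2.3. ∎
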